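# Wasserstein Weisfeiler–Lehman Kernels as Overlaps of Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Togninalli, Ghisu, Llinares-López, Rieck and Borgwardt showed that their Wasserstein Weisfeiler–Lehman (WWL) kernel is positive definite on categorically labelled graphs for every bandwidth. Existing routes to this theorem first establish a definiteness property of the transport cost, and then call on a general theorem to exponentiate it. We give a direct proof. Each graph is assigned an axis-parallel box, and one exchange of mass in an optimal transport plan shows that the kernel is a constant times the volume shared by two boxes. Its quadratic form is therefore the integral of a square. The proof uses no tree, duality, induction or conditional negative definiteness, and it needs neither Schoenberg's theorem nor the Schur product theorem. It also gives the rank of every Gram matrix.

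## 1 Introduction

Optimal transport compares two graphs by matching their nodes, but the resulting similarities need not be valid kernels. The main theorem of Togninalli et al. [13, Theorem 1] identifies a case in which they are. If $D$ is the Wasserstein distance between categorical Weisfeiler–Lehman (WL) node embeddings, then $e^{-\lambda D}$ is positive definite for all $\lambda>0$. A proof has to deal with two operations: (1) the minimisation over transport plans, and (2) the exponential.

For point (1), the original proof uses two lemmas that compare optimal plans across WL iterations, followed by a theorem of Gardner et al. [4] on the discrete metric. Nguyen et al. [10] derived a closed formula for $D$ from those lemmas. The formula also follows from work on transport in trees and ultrametric spaces [3, 5, 7, 8], or on assignments in hierarchies [6]. For point (2), these routes finish with Schoenberg's theorem [12], or with the Schur product theorem and the exponential series.

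This note shortens the argument as follows:

- We handle point (1) with one exchange of mass, checked directly on the labels.
- We remove point (2) as a separate problem. The exponential turns a sum of minima into a product of minima, and that product is the volume of an intersection of boxes.
- We read off from the boxes the exact rank of the Gram matrix.

The closed formula and the individual devices are known, and Section 5 credits them. The contribution is the short, self-contained proof assembled from them. Sections 2–4 give the definitions and statements, and Appendices A.1 and A.2 complete the proof.

## 2 Background: WL labels and transport plans

### 2.1 Kernels and labels

A symmetric function $K$ on graphs is *positive definite* if $\sum_{i,j}z_iz_jK(G_i,G_j)\ge 0$ for all graphs $G_1,\dots,G_N$ and all $z\in\mathbb R^N$. We fix an arbitrary such family and an integer $H\ge0$. The graphs are finite and nonempty, and their sizes may differ.

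Each node $v$ has a categorical label $\ell^0(v)$. The WL scheme sets
$$\ell^{h+1}(v)=\operatorname{hash}\big(\ell^h(v),\mathcal N^h(v)\big),$$
where $\mathcal N^h(v)$ is the sorted list of the labels $\ell^h$ of the neighbours of $v$. As in [13], the hash is injective and shared by all graphs.

Let $s(u,v)$ be the number of iterations $h\in\{0,\dots,H\}$ with $\ell^h(u)=\ell^h(v)$. By injectivity, nodes that agree at one iteration agree at all earlier ones. Hence, for $0\le h\le H$,
$$\ell^h(u)=\ell^h(v)\iff h<s(u,v). \tag{1}$$
This is the only property of the WL scheme that we use.

### 2.2 Wasserstein distance

Let $G$ and $G'$ have node sets $V$ and $V'$. A *transport plan* is a nonnegative matrix $P$ indexed by $V\times V'$, with row sums $1/|V|$ and column sums $1/|V'|$. The ground distance of [13] is the normalised Hamming distance between label sequences, which equals $1-s/(H+1)$.

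**Definition 1 (Graph Wasserstein distance [13]).**
$$D(G,G')=\min_P\sum_{u\in V,\,u'\in V'}P_{uu'}\Big(1-\frac{s(u,u')}{H+1}\Big).$$

The plans form a nonempty compact set, so the minimum is attained. Every plan has total mass $1$, so the optimal plans are those that maximise $\langle P,s\rangle=\sum_{u,u'}P_{uu'}\,s(u,u')$.

## 3 Optimal plans on labelled graphs

We count the agreement achieved by a plan one label at a time.

**Definition 2 (Colours).** A *colour* is a pair $c=(h,a)$, where $0\le h\le H$ and $a$ is a label occurring at iteration $h$ in one of $G_1,\dots,G_N$. A node $v$ *has colour* $c$ if $\ell^h(v)=a$. We write

- $\mathcal C$ for the finite set of colours,
- $\mu_G(c)$ for the fraction of nodes of $G$ that have colour $c$,
- $P(c)$ for the mass that a plan $P$ puts on pairs in which both nodes have colour $c$.

Two nodes $u,u'$ share exactly $s(u,u')$ colours. An optimal plan $P$ therefore satisfies
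$$(H+1)\big(1-D(G,G')\big)=\langle P,s\rangle=\sum_{c\in\mathcal C}P(c). \tag{2}$$
Each term of this sum is as large as the marginals allow.

**Lemma 1.** *If $P$ is an optimal plan between $G$ and $G'$, then $P(c)=\min\{\mu_G(c),\mu_{G'}(c)\}$ for every colour $c$.*

The proof is in Appendix A.2.

## 4 From optimal plans to boxes

**Definition 3 (Kernel and boxes).** For $\lambda>0$, the categorical WWL kernel of [13] is $K_{\mathrm{WWL}}=e^{-\lambda D}$. With $t=\lambda/(H+1)$, we define the *box* of a graph $G$ as
$$B_G=\prod_{c\in\mathcal C}\big[0,\;e^{t\mu_G(c)}\big]\subset\mathbb R^{\mathcal C}.$$

**Theorem 1.** *For every $\lambda>0$ and all graphs $G,G'$ in the family,*
$$K_{\mathrm{WWL}}(G,G')=e^{-\lambda}\operatorname{vol}(B_G\cap B_{G'}).$$
*Consequently, $K_{\mathrm{WWL}}$ is positive definite for every $\lambda>0$.*

The proof is in Appendix A.1.

For example, let $H=0$. Suppose that all nodes of $G$ are labelled $a$, while $G'$ is split evenly between labels $a$ and $b$, so that $D(G,G')=1/2$. The boxes are the rectangle $[0,e^\lambda]\times[0,1]$ and the square $[0,e^{\lambda/2}]^2$. They overlap in area $e^{\lambda/2}$, which gives the correct kernel value $e^{-\lambda/2}$.

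The boxes also show when the Gram matrix is invertible.

**Corollary 1.** *The rank of $\big(K_{\mathrm{WWL}}(G_i,G_j)\big)_{i,j}$ is the number of distinct vectors among $\mu_{G_1},\dots,\mu_{G_N}$.*

The proof is in Appendix A.3.

## 5 Comparison with earlier proofs

### 5.1 What each route requires

The table lists the steps from property (1) to positive definiteness. The three middle rows describe how results stated in other settings apply to the WWL kernel.

| Route | Minimisation | Exponential |
|---|---|---|
| Original [13] | Two lemmas on optimality across iterations | Conditional negative definiteness for the discrete metric [4]; Schoenberg's theorem |
| Tree metrics [3, 7] | Tree of WL labels, as in [9]; Kantorovich–Rubinstein duality; description of the Lipschitz functions on a tree | Conditional negative definiteness of $\ell^1$; Schoenberg's theorem |
| Ultrametrics [5] | Realisation as a tree; cyclical monotonicity; splitting the cost over edges | As in the previous row |
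| Assignments [6] | Replication of nodes to a common size; passage from plans to bijections; hierarchy; bottom-up greedy matching | Definiteness of histogram intersection; Schur product theorem; exponential series |
| This note | One exchange | Volume of a box |

Mathey-Prevot and Valette [8] avoid duality in the tree formula by constructing an optimal plan with a two-phase algorithm.

In the first column, the saving is in preparation. The greedy step of Kriege et al. [6] is itself short, but the exchange applies at once to fractional plans between graphs of unequal size, and it constructs neither a tree nor a plan. The larger saving is in the second column. There, one displayed identity replaces both the intermediate definiteness result and the theorem that exponentiates it.

### 5.2 Origin of the ingredients

**The exchange.** Rerouting two pairs of an optimal plan is the two-point case of cyclical monotonicity. The closest earlier use is by Kloeckner [5, Section 2.1 and Lemma 3.1], who states the tree form of Lemma 1 as a consequence of that principle. In probability, couplings that keep two sequences equal for as long as possible are known as maximal agreement couplings [2]. Substituting Lemma 1 into (2) gives the formula of [10], which is the transport counterpart of the histogram intersection formula of [6].

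**The boxes.** The overlap of two boxes anchored at the origin is the covariance of the Brownian sheet, whose definiteness is classical (see [11]). The exponential side lengths correspond to Doob's time change between Brownian motion and the Ornstein–Uhlenbeck process [1]. We borrow this idea, although the proof uses no result from probability. We are not aware of an earlier application of it to the WWL kernel.

## 6 Conclusion

The categorical WWL kernel has the explicit feature map $G\mapsto e^{-\lambda/2}\mathbf 1_{B_G}$ into $L^2(\mathbb R^{\mathcal C})$. This proves the theorem of [13] for every bandwidth, every number of iterations and all graph sizes. The proof is unchanged for non-uniform probability weights on the nodes, and for any labelling scheme in which each iteration refines the previous one. The kernel for continuous attributes lies outside the theorem of [13], and we make no claim about it.

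## References

[1] J. L. Doob. The Brownian movement and stochastic equations. *Annals of Mathematics*, 43:351–369, 1942.

[2] P. A. Ernst, W. S. Kendall, G. O. Roberts, and J. S. Rosenthal. MEXIT: Maximal un-coupling times for stochastic processes. *Stochastic Processes and their Applications*, 129, 2019.

[3] S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *Journal of the Royal Statistical Society B*, 74:569–592, 2012.

[4] A. Gardner, C. A. Duncan, J. Kanno, and R. R. Selmic. On the definiteness of Earth Mover's Distance and its relation to set intersection. *IEEE Transactions on Cybernetics*, 2017. arXiv:1510.02833.

[5] B. R. Kloeckner. A geometric study of Wasserstein spaces: ultrametrics. *Mathematika*, 61:162–178, 2015.

[6] N. M. Kriege, P.-L. Giscard, and R. C. Wilson. On valid optimal assignment kernels and applications to graph classification. In *Advances in Neural Information Processing Systems 29*, 2016.

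[7] T. Le, M. Yamada, K. Fukumizu, and M. Cuturi. Tree-sliced variants of Wasserstein distances. In *Advances in Neural Information Processing Systems 32*, 2019.

[8] M. Mathey-Prevot and A. Valette. Wasserstein distance and metric trees. *L'Enseignement Mathématique*, 69:315–333, 2023.

[9] M. Negishi, T. Gärtner, and P. Welke. WILTing trees: Interpreting the distance between MPNN embeddings. arXiv:2505.24642, 2025.

[10] D. H. Nguyen, C. H. Nguyen, and H. Mamitsuka. Learning subtree pattern importance for Weisfeiler–Lehman based graph kernels. arXiv:2106.04739, 2021.

[11] M. Ossiander and E. C. Waymire. Certain positive-definite kernels. *Proceedings of the American Mathematical Society*, 107:487–492, 1989.

[12] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the American Mathematical Society*, 44:522–536, 1938.

[13] M. Togninalli, E. Ghisu, F. Llinares-López, B. Rieck, and K. Borgwardt. Wasserstein Weisfeiler–Lehman graph kernels. In *Advances in Neural Information Processing Systems 32*, 2019. arXiv:1906.01277.

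## A Appendix

### A.1 Proof of Theorem 1

By (2), Lemma 1 and the monotonicity of $x\mapsto e^{tx}$,
$$e^{\lambda}K_{\mathrm{WWL}}(G,G')=\prod_{c\in\mathcal C}e^{t\min\{\mu_G(c),\,\mu_{G'}(c)\}}=\prod_{c\in\mathcal C}\min\big\{e^{t\mu_G(c)},e^{t\mu_{G'}(c)}\big\}=\operatorname{vol}(B_G\cap B_{G'}).$$
Hence, for every $z\in\mathbb R^N$,
$$\sum_{i,j}z_iz_jK_{\mathrm{WWL}}(G_i,G_j)=e^{-\lambda}\int_{\mathbb R^{\mathcal C}}\Big(\sum_i z_i\mathbf 1_{B_{G_i}}(x)\Big)^2dx\;\ge\;0. \qquad\square$$

### A.2 Proof of Lemma 1

The row and column sums give $P(c)\le\mu_G(c)$ and $P(c)\le\mu_{G'}(c)$. Suppose that both inequalities are strict for some $c=(h,a)$. Then $P$ puts positive mass on a pair $(u,u')\in V\times V'$ in which only $u$ has colour $c$, and on a pair $(v,v')\in V\times V'$ in which only $v'$ has colour $c$. By (1),
$$s(u,v')>h\ge\max\{s(u,u'),\,s(v,v')\}.$$
At every iteration $k<\min\{s(u,u'),s(v,v')\}$, property (1) now gives $\ell^k(v)=\ell^k(v')=\ell^k(u)=\ell^k(u')$. Thus
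$$s(v,u')\ge\min\{s(u,u'),\,s(v,v')\}.$$
Adding the two displays yields $s(u,v')+s(v,u')>s(u,u')+s(v,v')$.

Subtract $\varepsilon=\min\{P_{uu'},P_{vv'}\}>0$ from $P_{uu'}$ and $P_{vv'}$, and add it to $P_{uv'}$ and $P_{vu'}$. The entries stay nonnegative, the row and column sums are unchanged, and $\langle P,s\rangle$ strictly increases. This contradicts the optimality of $P$. $\square$

### A.3 Proof of Corollary 1

By Theorem 1, the rank is the dimension of the span of the functions $\mathbf 1_{B_{G_i}}$ in $L^2$. Equal vectors give equal boxes. We may therefore assume that the $\mu_{G_i}$ are distinct, and show that these functions are linearly independent.

The entries of each $\mu_{G_i}$ sum to $H+1$. So for $j\ne i$, some colour $c$ has $\mu_{G_i}(c)>\mu_{G_j}(c)$, and the corner $(e^{t\mu_{G_i}(c)})_{c\in\mathcal C}$ of $B_{G_i}$ lies outside the closed box $B_{G_j}$. A small neighbourhood of this corner then meets $B_{G_i}$ in positive volume and misses all the other boxes. On that part of $B_{G_i}$, the function $\sum_jz_j\mathbf 1_{B_{G_j}}$ equals $z_i$. If the function vanishes almost everywhere, then $z_i=0$ for every $i$. $\square$
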